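# What Do Loss-Triggered Model Updates Optimize? Competitive Ratios, Tail Risk, and Arbitrary Dynamics under a Resource Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A model deployed under concept drift can often afford to train on only a fraction $p$ of the rounds. The RCCDA policy selects these rounds by comparing an estimator built from recent losses with a virtual queue. Its theory concerns an ideal, non-causal estimator and leaves open what the implemented rule optimizes. We answer this question for convex losses and linear estimators. Under arbitrary drift, the best competitive ratio of a deterministic policy is $1/p$. We characterize the estimators that attain it, and we compute the exact ratio of RCCDA's proportional–derivative estimator. Under i.i.d. recurring drift, we prove a dichotomy. An unweighted sum of losses minimizes a conditional value-at-risk at level $p$. Every other estimator can be made to follow any prescribed vector field, to any accuracy, on Gaussian mean-estimation problems. In particular, with any positive derivative gain, the timing of ordinary gradient steps can by itself produce persistent cycles.

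## 1 Introduction

When training is expensive, a deployed model must decide when to learn. A natural approach is to watch the inference loss and take a gradient step when it is high or rising. Piaseczny, Shisher, Wang and Brinton [1] develop this idea into RCCDA, which enforces an update budget through a Lyapunov virtual queue [2]. The ideal trigger in their derivation depends on future data. Their implementation replaces it with a proportional–derivative estimator with gains $K_p$ and $K_d$.

**Fundamental Challenges.** The guarantees of [1] do not cover this implementation. Their convergence theorem needs a positive conditional probability of updating in every round, which a deterministic threshold does not provide. Their stability theorem assumes an estimator without error. The underlying difficulty is that choosing *when* to train also chooses *which distributions* to train on. This selection depends on the model and feeds back into it. We therefore ask:

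***Which objective, if any, does a budgeted loss trigger minimize, and how far can its average loss be from the optimum?***

**Contributions.** We study all estimators that are linear in a finite window of losses, with positive weight on the current loss and positive total weight.

- **Competitive Analysis:** We give a necessary and sufficient condition for an estimator to attain the optimal deterministic ratio $1/p$. For RCCDA we determine the ratio exactly. It is optimal precisely when $K_d/(K_p+K_d)\le p$.
- **Implicit Objective:** On i.i.d. streams of distributions, unweighted sums of losses minimize a tail risk whose level equals the budget.
- **Arbitrary Dynamics:** Every other linear estimator can approximate every continuous vector field. This includes RCCDA with any $K_d>0$, and it extends to nonlinear estimators through their linearization.

## 2 Related Work

**Budgeted Retraining.** Beytur et al. [3] optimize training resources under sudden drift when learning curves are prescribed. Dasari [4] compares periodic and triggered retraining empirically. Neither characterizes the gradient dynamics induced by a trigger.

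**Loss-Based Selection.** Training on high-loss examples is known to optimize risk-averse objectives [5]. In particular, SGD on the Rockafellar–Uryasev representation [6] of conditional value-at-risk (CVaR) updates the model only when the loss exceeds a learned threshold [7, 8]. The single-loss case of Theorem 5.3 is essentially that algorithm, and our proof builds on its standard analysis. Our main concern is what happens once the trigger has memory.

**Online Learning.** We use the online gradient descent inequality of Zinkevich [9]. Random subsampling preserves vanishing regret [10], whereas the triggers studied here are deterministic. The sufficiency argument in Theorem 5.1 is an asymmetric version of the diagonal-dominance idea behind Zames–Falb multipliers [11].

**Complex Learning Dynamics.** Competitive population models [12] and learning in matrix games [13] can exhibit essentially arbitrary dynamics. Boudou et al. [14] show that non-affine gradient aggregation can destroy the monotonicity of convex learning. We obtain arbitrary dynamics for a single learner with exogenous data and unmodified gradients. The construction uses Cybenko's approximation theorem [15].

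## 3 Methodology

### 3.1 System Model

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D$. The data distribution $\mathcal D_t$ defines a loss $F_t:\Theta\to\mathbb R$. The pretrained model $\theta_0$ has loss $f_0=F_0(\theta_0)$. In round $t\ge1$, the agent observes $f_t=F_t(\theta_{t-1})$, chooses $\pi_t\in\{0,1\}$, and sets

$$\theta_t=\Pi_\Theta\big(\theta_{t-1}-\eta\,\pi_t\nabla F_t(\theta_{t-1})\big).\tag{1}$$

This is the model of [1] with constant update cost, full gradients, and a projection $\Pi_\Theta$. The permitted update rate is $p\in(0,1/3]$, a range containing all budgets tested in [1].

### 3.2 Problem Formulation

The goal in [1] is a small average loss. We call a policy *$\rho$-competitive* if

$$\sum_{t=1}^T f_t\le\rho\min_{u\in\Theta}\sum_{t=1}^T F_t(u)+o(T)$$

uniformly over sequences with $f_0=0$ that satisfy Assumption 1 below, for each fixed $\Theta,B,G$. Its *ratio* is the infimum of such $\rho$. Our upper bounds also cover moving comparators and $f_0>0$.

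## 4 Policy Class

**Virtual Queue.** Put $m_t=\min_{0\le i\le t}f_i$, and set $f_t=f_0$ for $t<0$. Given an estimator $\hat{\mathcal G}$, write $\hat{\mathcal G}_t=\hat{\mathcal G}(f_t-m_t,\dots,f_{t-w}-m_t)$. Starting from $Q_1=0$, the rule implemented in [1] is

$$\pi_t=\mathbf 1\{V\hat{\mathcal G}_t\ge Q_t+\tfrac12-p\},\qquad Q_{t+1}=(Q_t+\pi_t-p)_+.\tag{2}$$

**Linear Estimators.** These have the form

$$\hat{\mathcal G}_t=\sum_{i=0}^w c_i(f_{t-i}-m_t),\qquad c_0=1,\qquad \bar c:=\sum_ic_i>0.$$

A positive overall scale is absorbed into $V$. We call the estimator a *moving sum* if every $c_i$ is $0$ or $1$.

RCCDA uses $K_p(f_t-m_t)+K_d(f_t-f_{t-1})$ with $K_p>0$ and $K_d\ge0$, which corresponds to

$$c=(1,-\kappa),\qquad \kappa=\frac{K_d}{K_p+K_d}.$$

Section 6 of [1] re-evaluates the lagged loss at the current model. This changes the estimator by $O(\eta)$, which all our proofs tolerate.

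**Budget.** If losses lie in $[0,B]$, the queue can grow only when $Q_t\le VB\|c\|_1$. Hence

$$Q_t\le VB\|c\|_1+1,\qquad \sum_{t=1}^T\pi_t\le pT+VB\|c\|_1+1.\tag{3}$$

We take $\eta\le1\le V$. Statements about ratios hold for every tuning with $V\to\infty$, $V/T\to0$, $\eta\to0$ and $\eta T\to\infty$.

## 5 Theoretical Analysis

We treat arbitrary drift first and recurring drift second. Complete proofs are in the appendix. Constants in $O(\cdot)$ do not depend on $T$, $V$, $\eta$, $f_0$ or the comparator.

### 5.1 Competitive Analysis

**Assumption 1 (Convex Bounded Losses).** *Each $F_t$ is convex and differentiable, with $0\le F_t\le B$ and $\|\nabla F_t\|\le G$ on $\Theta$.*

Define the inverse filter $h$ by the power series identity $\big(\sum_ic_i\zeta^i\big)\big(\sum_jh_j\zeta^j\big)=1$. Let

$$H_+=\sum_{j\ge1}(h_j)_+,\qquad H_-=\sum_{j\ge1}(-h_j)_+.$$

These sums may be infinite.

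**Theorem 5.1.** *Every deterministic policy that decides from observed losses and makes at most $pT+o(T)$ updates has ratio at least $1/p$. A linear estimator has ratio $1/p$ if and only if*

$$(1-p)H_++pH_-\le p.\tag{4}$$

*If (4) holds, then with $\rho=1/p$, all comparators $u_1,\dots,u_T\in\Theta$ with path length $P_T=\sum_{t<T}\|u_{t+1}-u_t\|$ satisfy*

$$\frac1T\sum_{t=1}^Tf_t\le\frac\rho T\sum_{t=1}^TF_t(u_t)+O\Big(f_0+\eta+\frac1V+\frac{1+P_T}{\eta T}\Big).\tag{5}$$

**Theorem 5.2.** *The ratio of RCCDA is exactly*

$$\rho(p,\kappa)=1+\sup_{j\in\{1,2,\dots\}}\frac{j(1-p)/p-1}{\sum_{i=1}^j(1-\kappa^i)},\tag{6}$$

*and (5) holds with this value of $\rho$. The ratio equals $1/p$ if and only if $\kappa\le p$. For $\kappa\ge p/(1-2p)$, it equals $1+(1/p-2)(1+K_d/K_p)$.*

Gradient descent controls the loss on update rounds, so the task is to bound the loss on skipped rounds. We do this by inverting the filter for Theorem 5.1, and with a piecewise linear potential for Theorem 5.2. The lower bounds use periodic losses that hold the queue near a chosen level. See Appendix A.

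**Discussion.** The form of smoothing matters. Exponential weights $c_i=a^i$, with $0<a<1$ and $w\ge1$, satisfy (4) exactly when $a^{w+1}\le p(1-a)$. A moving sum of two or more losses never does, because its inverse filter has infinitely many nonzero integer entries.

Among deterministic policies, monitoring the loss is valuable. Periodic updating has infinite ratio, since losses can vanish on its update rounds. Randomization avoids the barrier $1/p$: independent random updates have ratio $1$ in expectation, by inequality (8) below.

### 5.2 Dynamics under Recurring Drift

**Assumption 2 (Recurring Drift).** *The losses $F_1,F_2,\dots$ are i.i.d. For each fixed $\theta$, the variable $F_t(\theta)$ has a density bounded by a constant $M$.*

Let $Y^{(k)}(\theta)$ be the average of $k$ independent copies of $F_1(\theta)$. Its CVaR at level $p$, the mean of its worst $p$-fraction of outcomes, is [6]

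$$R_k(\theta)=\min_{z\in\mathbb R}\Big\{z+\frac1p\,\mathbb E\big(Y^{(k)}(\theta)-z\big)_+\Big\}.$$

**Theorem 5.3.** *Under Assumptions 1–2, a moving sum of $k$ losses satisfies, for every $f_0\in[0,B]$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E R_k(\theta_t)-\min_\Theta R_k=O\Big(\sqrt\eta+\frac1V+\frac{V+1/\eta}{T}\Big).$$

For the next result, a *Gaussian mean-estimation stream* has $F_t(\theta)=\frac L2\,\mathbb E_{x\sim\mathcal D_t}\|\theta-x\|^2$, where $L>0$ is fixed and each $\mathcal D_t$ is an isotropic Gaussian.

**Theorem 5.4.** *Fix a linear estimator that is not a moving sum. Let $\Theta$ be the unit ball, let $\theta_0\in\Theta$, let $v:\Theta\to\mathbb R^d$ be continuous, and let $\varepsilon,\delta>0$. There are $\gamma>0$ and a Gaussian mean-estimation stream satisfying Assumptions 1–2, with all pairwise KL divergences at most $\delta$, for which the following holds.*

*Interpolate $X(\gamma\eta t)=\theta_t$ linearly. As $V\to\infty$ and $\eta V\to0$, the laws of $X$ are tight under locally uniform convergence. Every limit is almost surely a Lipschitz curve with*

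$$\|\dot X(s)-v(X(s))\|\le\varepsilon\tag{7}$$

*for almost every $s$ at which $X(s)$ is interior to $\Theta$.*

*The same holds for a measurable nonlinear estimator that is positive and differentiable at some point $(b,\dots,b)$ with $b>0$, provided its gradient there is a positive multiple of such a vector $c$.*

For a moving sum, the decision is symmetric in the losses being summed. The current gradient can therefore stand in for the gradient of their average. Unequal weights break this symmetry, so the direction that activates an update can be chosen independently of the direction of the step. A short pattern of domains then acts as one neuron, and a mixture of patterns acts as a neural network. See Appendices B and C.

**Corollary 5.5.** *Every linear estimator other than the proportional one, $c=(1)$, has ratio larger than $1/p$ or admits the arbitrary dynamics of Theorem 5.4. The proportional estimator has ratio $1/p$ and minimizes $R_1$.*

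**Discussion.** Take $d=2$, $\|\theta_0\|=1/2$, $\varepsilon=0.01$, and

$$v(x)=(-x_2,x_1)+(\tfrac14-\|x\|^2)x.$$

Every curve from $\theta_0$ satisfying (7) stays in the annulus $0.4\le\|x\|\le0.6$ and rotates forever, with angular speed between $0.975$ and $1.025$. Thus the limiting dynamics of RCCDA can cycle for every $K_d>0$, although each loss is a strongly convex quadratic.

With $K_d=0$, RCCDA has an objective, but that objective can disagree with the average loss by nearly the full factor $1/p$. Let $\Theta=[0,1]$ and let $U_t$ be uniform on $[0,1]$. With probability $p$ take $F_t=1+\epsilon(2-\theta+U_t)$, and otherwise take $F_t=\theta+\epsilon U_t$. Then $R_1=1+\epsilon(5/2-\theta)$ is minimized at $\theta=1$, where the mean loss is at least $1$. At $\theta=0$, the mean loss is at most $p+3\epsilon$.

## 6 Evaluation of Published Tunings

The table evaluates (6) at three tunings reported in [1]. The entries are worst-case ratios and do not describe performance on those datasets. Theorem 5.4 applies to all three.

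| Setting in [1] | $p$ | $(K_p,K_d)$ | Exact ratio | Best deterministic ratio |
|---|---|---|---|---|
| PACS, Burst | 0.1 | (1.0, 0.1) | 10 | 10 |
| OfficeHome, Burst | 0.1 | (1.0, 0.5) | 13 | 10 |
| MEMD-ABSA, Burst | 0.01 | (0.1, 2.5) | 2549 | 100 |

## 7 Conclusion and Limitations

We classified linear loss triggers by whether they attain the optimal deterministic ratio and by their dynamics under recurring drift. Only the proportional trigger both attains that ratio and always minimizes an objective.

Our guarantees use convexity and exact observations. The hard instances have arbitrarily small KL drift, but they are engineered and recurrent, so they do not contradict the empirical gains of [1] after isolated shifts. Nonlinear estimators whose linearizations at constant loss levels are all moving sums remain unclassified.

# Appendix

## A Competitive Analysis Proofs

### A.1 Upper Bound in Theorem 5.1

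Convexity and nonexpansiveness of the projection give, for every $u\in\Theta$,

$$\pi_t\big(f_t-F_t(u)\big)\le\frac{\|\theta_{t-1}-u\|^2-\|\theta_t-u\|^2}{2\eta}+\frac{\eta G^2}2.\tag{8}$$

Summing with $u=u_t$ and using $F_t\ge0$,

$$\sum_t\pi_tf_t\le\sum_tF_t(u_t)+\frac{D^2+2DP_T}{2\eta}+\frac{\eta G^2T}2.$$

To prove (5), it therefore suffices to show

$$\sum_tf_t\le\rho\sum_t\pi_tf_t+O\big(T(f_0+1/V)\big).\tag{9}$$

For $t\ge1$, put $x_t=f_t$ and $z_t=Q_t/V$. Extend $x$, $z$ and the sequences $y$, $e$ below by zero to $t\le0$, and let $*$ denote convolution. Since $0\le m_t\le f_0$, rule (2) reads

$$\pi_t=\mathbf 1\{y_t\ge0\},\qquad y_t=(c*x)_t+e_t-z_t,\qquad |e_t|\le\|c\|_1f_0+\frac1{2V}.\tag{10}$$

Summing $Q_{t+1}^2\le Q_t^2+2(\pi_t-p)Q_t+1$ gives

$$\sum_t(\pi_t-p)z_t\ge-\frac T{2V}.\tag{11}$$

Assume (4). Then $h$ is summable, so the polynomial $\sum_ic_i\zeta^i$ has no zero in the closed unit disk. Hence $h$ decays geometrically and sums to $1/\bar c$. Since $|z_t-z_{t-j}|\le j/V$, inverting (10) yields

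$$x_t=(h*y)_t+z_t/\bar c+O(f_0+1/V).\tag{12}$$

Moreover, since $h_0=1$,

$$\sum_{t=1}^T(\pi_t-p)(h*y)_t=\sum_{s=1}^Ty_s\Big[\pi_s-p+\sum_{j=1}^{T-s}h_j(\pi_{s+j}-p)\Big].$$

If $y_s<0$, the bracket is at most $-p+(1-p)H_++pH_-\le0$. If $y_s\ge0$, it is at least $(1-p)(1-H_+-H_-)$, which is nonnegative because (4) implies $H_++H_-\le1$. Every summand is therefore nonnegative.

Multiply (12) by $\pi_t-p$, sum, and apply (11). This gives (9) with $\rho=1/p$. ∎

### A.2 Upper Bound in Theorem 5.2

The case $\kappa=0$ follows from A.1, so assume $\kappa>0$. Put

$$n=\frac{1-p}p\ge2,\qquad r=\rho(p,\kappa)-1,\qquad H=\frac\kappa{1-\kappa}.$$

Taking $j\to\infty$ in (6) shows $r\ge n$, and taking $j=1$ shows $r\ge H$. For $q\ge0$, define the nonnegative convex function

$$\Phi_q(a)=H(-a)_++\sum_{i\ge1}\big(r\kappa^ia-(r-n)q\big)_+.$$

**Lemma A.1.** *Let $a\le q$, $a'\in\mathbb R$ and $\pi=\mathbf 1\{a\le\kappa a'\}$. Then*

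$$(1-\rho\pi)(q-a)\le q(1-\pi/p)+\Phi_q(a')-\Phi_q(a).$$

*Proof.* We have $\Phi_q(0)=0$ and, by (6),

$$\Phi_q(q)=q\sup_{j\ge0}\Big[jn-r\sum_{i=1}^j(1-\kappa^i)\Big]\le q.$$

Convexity gives $\Phi_q(a)\le a$ on $[0,q]$.

For $\pi=0$, the claim is $\Phi_q(a)-a\le\Phi_q(a')$. This is now immediate when $a\ge0$. When $a<0$, we have $a'<a/\kappa$, so

$$\Phi_q(a')\ge H|a|/\kappa=(H+1)|a|=\Phi_q(a)-a.$$

For $\pi=1$, the claim is $ra-(r-n)q+\Phi_q(a)\le\Phi_q(a')$. When $a<0$, the left side is at most $(H-r)|a|\le0$. When $a\ge0$, monotonicity on $[0,\infty)$ gives

$$\Phi_q(a')\ge\Phi_q(a/\kappa)=\big(ra-(r-n)q\big)_++\Phi_q(a).\qquad∎$$

By (10), the lemma applies in round $t$ with

$$q_t=\frac{z_t}{1-\kappa},\qquad a_t=q_t-x_t,\qquad a_t'=q_t-x_{t-1}+\frac{e_t}\kappa.$$

The function $\Phi_q$ is $\rho H$-Lipschitz. For fixed $x\ge0$, so is $q\mapsto\Phi_q(q-x)$. Indeed, its $i$th summand either vanishes identically or has slope between $0$ and $r\kappa^i$. Consequently,

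$$\Phi_{q_t}(a_t')\le\Phi_{q_{t-1}}(a_{t-1})+O(f_0+1/V).$$

Sum the lemma over $t$, using $q_0=a_0=0$ and (11). This proves (9).

For the special cases, note that $h_j=\kappa^j$, so (4) is equivalent to $\kappa\le p$. The fraction in (6) is a weighted average of $(n-1)/(1-\kappa)$ and the numbers $n/(1-\kappa^i)$ for $2\le i\le j$. The first of these is the largest when $\kappa\ge1/(n-1)=p/(1-2p)$, and then $j=1$ attains the supremum. ∎

### A.3 Lower Bounds in Theorems 5.1 and 5.2

**Realizing a Loss Sequence.** Feed $f_0=0$ and a bounded positive sequence $x_t$ to a deterministic policy, and record its decisions $\pi_t$. On $\Theta=[0,1]$ with $\theta_0=1$, set $F_0=0$ and

$$F_t(\theta)=\begin{cases}x_t,&\pi_t=1,\\ x_t\theta,&\pi_t=0.\end{cases}$$

The model never moves, so the policy observes $x_t$ and repeats the recorded decisions. It pays $\sum_tx_t$, while the comparator $u=0$ pays $\sum_t\pi_tx_t$. Taking $x_t=1$ proves the general lower bound $1/p$.

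**Lemma A.2.** *Let $x$ be positive with period $P$, and let $s=c*x$, which is periodic after $w$ rounds. Suppose that $z>0$ and, within one period,*

$$\#\{t:s_t>z\}<pP<\#\{t:s_t\ge z\}.$$

*For large $V$, after $O(V)$ rounds, rule (2) updates whenever $s_t>z$ and never when $s_t<z$. Also, $\sum_{t\le T}\pi_t=pT+O(V)$.*

*Proof.* If a period starts with $Q>Vz+P$, only rounds with $s_t>z$ update, so $Q$ falls by at least a fixed positive amount. If it starts with $Q<Vz-P-1$, all rounds with $s_t\ge z$ update, so $Q$ rises by at least a fixed positive amount.

One period changes $Q$ by at most $P$. Hence $|Q_t-Vz|\le3P+1$ from some time $O(V)$ onward. The statement about decisions follows because $s$ takes finitely many values. The count follows because the queue is no longer truncated at zero. ∎

**Necessity of (4).** Suppose (4) fails. Choose $J$ so that it already fails when $H_\pm$ are summed over $1\le j\le J$. Set

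$$\alpha_0=0,\quad y_0=-1,\qquad \alpha_j=\mathbf 1\{h_j>0\},\quad y_j=\epsilon(2\alpha_j-1)\quad(1\le j\le J),$$

and let $\xi=h*y$ on $\{0,\dots,J\}$. At $\epsilon=0$,

$$\Delta:=\sum_{j=0}^J(\alpha_j-p)\xi_j=p-\sum_{j=1}^J\big[(1-p)(h_j)_++p(-h_j)_+\big]<0.$$

Fix $\epsilon>0$ small enough that $\Delta$ remains negative.

Let one period consist of $1+\epsilon'\xi_0,\dots,1+\epsilon'\xi_J$ followed by ones, where $\epsilon'>0$ keeps all entries positive. For large $P$, we have $s_j=\bar c+\epsilon'y_j$ for $j\le J$, and $s_j=\bar c$ for $J+w<j<P$. Lemma A.2 applies with $z=\bar c$, and the decisions in positions $0,\dots,J$ are eventually $\alpha_0,\dots,\alpha_J$. Therefore

$$\sum_{t\le T}(\pi_t-p)x_t=\epsilon'\Delta\,T/P+O(V).$$

Since $\Delta<0$, the ratio exceeds $1/p$.

**Tightness of (6).** Fix $j\ge1$ and $0<\epsilon<1-\kappa$. A *burst* is the sequence

$$\epsilon,\quad 1+\epsilon-\kappa,\quad\dots,\quad 1+\epsilon-\kappa^j.$$

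Let $N$ be the largest integer with $Nj+1<pP$. Form a period from $N$ bursts followed by ones. The bursts fit because $N(j+1)\le2pP$.

Take $z=1-\kappa$. The first entry of each burst has $s\le\epsilon<z$, and its other entries have $s=(1+\epsilon)z$. All the ones except the first have $s=z$. For large $P$, Lemma A.2 applies. In the long run, only $pP-Nj\le j+1$ updates per period fall on the ones.

As $P\to\infty$ and $\epsilon\to0$, the long-run averages of $\pi_tx_t$ and $(1-\pi_t)x_t$ tend respectively to

$$\frac pj\sum_{i=1}^j(1-\kappa^i)\qquad\text{and}\qquad1-p-\frac pj.$$

Dividing the second by the first gives the $j$th fraction in (6). ∎

**Small KL Drift.** These bounds persist under any positive bound on the KL divergence between consecutive distributions. Use three data points with losses $0$, $\theta$ and $2-\theta$. Give them probabilities $(1-x_t,\,x_t/2,\,x_t/2)$ on update rounds and $(1-x_t,\,(1-\beta)x_t,\,\beta x_t)$ otherwise. The comparator pays at most $2\beta\sum_tx_t$ more, which is negligible for small $\beta>0$. Scaling the periodic sequence $x$ toward zero sends the divergences to zero and is equivalent to rescaling $V$.

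## B Proof of Theorem 5.3

Let $I=\{i:c_i=1\}$ and $Y_t=\frac1k\sum_{i\in I}F_{t-i}$. Let $\mathcal F_t$ be the history through round $t$, and put $\epsilon_0=\sqrt\eta+1/V$.

**The Running Minimum.** Define the event $N_t=\{f_t\le m_{t-1}+1/V\}$. It occurs whenever $m_t<m_{t-1}$. It also occurs whenever the queue is truncated at zero, since then $\pi_t=0$ and $Q_t<p$, which force $f_t-m_t\le\hat{\mathcal G}_t<1/(2V)$.

Let $\tau=\lceil\eta^{-1/2}\rceil$, $t>\tau$ and $\vartheta=\theta_{t-\tau-1}$. On $N_t$,

$$F_t(\vartheta)\le\min_{t-\tau\le s<t}F_s(\vartheta)+2\tau\eta G^2+1/V.$$

Given $\vartheta$, these $\tau+1$ values are i.i.d. with density at most $M$. Thus

$$\Pr(N_t)\le\frac1{\tau+1}+M(2\tau\eta G^2+1/V)=O(\epsilon_0).\tag{13}$$

**A Joint Potential.** Let $u$ minimize $R_k$, and let $z^*\in[0,B]$ attain the minimum defining $R_k(u)$. Set

$$q_t=m_{t-1}+\frac{Q_t}{kV},\qquad \Lambda_t=\frac{\|\theta_{t-1}-u\|^2}{2\eta}+\frac{kV}2(q_t-z^*)^2.$$

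By (3), $q_t=O(1)$ and $\Lambda_t=O(V+1/\eta)$. The increment of $q_t$ is $(\pi_t-p)/(kV)$, apart from truncation and changes in the running minimum. Together with (8), this gives

$$\Lambda_{t+1}-\Lambda_t\le\pi_t\big(F_t(u)-f_t\big)+(\pi_t-p)(q_t-z^*)+O\big(\epsilon_0+\mathbf 1_{N_t}+V(m_{t-1}-m_t)\big).\tag{14}$$

**Symmetrization.** For $t>w+\tau$, put

$$\bar\theta=\theta_{t-w-1},\qquad\bar q=q_{t-w},\qquad\bar\pi=\mathbf 1\{Y_t(\bar\theta)\ge\bar q\}.$$

Both $\bar\theta$ and $\bar q$ are $\mathcal F_{t-w-1}$-measurable. Outside $N_{t-w}\cup\dots\cup N_t$, we have $|q_t-\bar q|=O(1/V)$, and $\pi_t\ne\bar\pi$ forces $|Y_t(\bar\theta)-\bar q|=O(\eta+1/V)$. The conditional density of $Y_t(\bar\theta)$ is at most $kM$. By (13), replacing $(\pi_t,f_t,q_t)$ with $(\bar\pi,F_t(\bar\theta),\bar q)$ on the right of (14) therefore costs $O(\epsilon_0)$ in expectation.

Given $\mathcal F_{t-w-1}$, the functions $F_{t-i}$, $i\in I$, are i.i.d., and $\bar\pi$ is symmetric in them. We may thus replace $F_t$ with $Y_t$ without changing the expectation. The two main terms of (14) become

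$$\big[\bar\pi\,(Y_t(u)-z^*)+pz^*\big]-\big[(Y_t(\bar\theta)-\bar q)_++p\bar q\big].$$

Their conditional expectation is at most $pR_k(u)-pR_k(\bar\theta)$.

Now sum (14) over $w+\tau<t\le T$. The running minimum falls by at most $B$ in total. The $O(w+\tau)$ omitted iterates contribute $O(1/\eta)$. Dividing by $pT$ proves the theorem. ∎

## C Proof of Theorem 5.4

We prove the nonlinear statement, which contains the linear one. Rescale the estimator so that its gradient at $(b,\dots,b)$ is $c$ with $c_0=1$, and let $z=\hat{\mathcal G}(b,\dots,b)>0$. Let $I=\{i:c_i\ne0\}$ and $k=|I|$. Choose $i^*\in I$ with $c_{i^*}\ne1$. Throughout, the variables $U_t$ are independent and uniform on $[0,1]$.

### C.1 Encoding the Vector Field

The function $\sigma(x)=\Pr\big(x+\sum_{i\in I}c_iU_i\ge0\big)$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For any such function, linear combinations of the maps $\theta\mapsto\sigma(\langle\omega,\theta\rangle+\tau)$ are uniformly dense in the continuous functions on a compact set [15]. Applying this to each coordinate, choose $o_n,\omega_n\in\mathbb R^d$ and $\tau_n\in\mathbb R$ with

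$$\sup_{\theta\in\Theta}\Big\|v(\theta)-\sum_{n=1}^No_n\,\sigma(\langle\omega_n,\theta\rangle+\tau_n)\Big\|\le\frac\varepsilon2.\tag{15}$$

Introduce domain labels $\mathcal L=(\{1,\dots,N\}\times I)\cup\{\star\}$ and a background label $\circ$. Draw labels $Z_t$ i.i.d., independently of the $U_t$. Each label in $\mathcal L$ has probability $\mu=p/(2k|\mathcal L|)$, and $\circ$ has the remaining probability. Define

$$\ell_t(\theta)=\begin{cases}\langle a_{Z_t},\theta\rangle+\beta_{Z_t}+U_t,&Z_t\in\mathcal L,\\0,&Z_t=\circ.\end{cases}$$

Set $a_\circ=0$ and

$$a_{(n,0)}=-o_n,\qquad a_{(n,i^*)}=\frac{\omega_n+o_n}{c_{i^*}},\qquad a_{(n,i)}=0\ \text{ for all other } i.$$

We will choose $a_\star$ and the offsets $\beta_l$ to control

$$g(\theta)=-\mathbb E\big[a_{Z_t}\mathbf 1\{S_t(\theta)\ge0\}\big],\qquad S_t(\theta)=\sum_{i\in I}c_i\ell_{t-i}(\theta).$$

Call a value $(l_i)_{i\in I}$ of $(Z_{t-i})_{i\in I}$ a *word*. Associate with it the vector $C\in\mathbb R^{\mathcal L}$ given by $C_l=\sum_{i:\,l_i=l}c_i$. Given the word,

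$$S_t(\theta)=\sum_{l\in\mathcal L}C_l\big(\langle a_l,\theta\rangle+\beta_l\big)+\sum_{i:\,l_i\ne\circ}c_iU_{t-i}.\tag{16}$$

Let $W\subset\mathbb R^{\mathcal L}$ be the span of the vectors $\sum_{i\in I}c_i\mathbf e_{(n,i)}$, $1\le n\le N$. There are finitely many words, so some $\psi\in W^\perp$ has $\langle\psi,C\rangle\ne0$ for every word with $C\notin W$. The word with $l_0=\star$ and all other labels $\circ$ has $C=\mathbf e_\star\notin W$. Changing the sign of $\psi$ if necessary, assume $\psi_\star>0$.

For a constant $K$ chosen below, set $\beta_{(n,0)}=K\psi_{(n,0)}+\tau_n$, and set $\beta_l=K\psi_l$ for all other labels. Words fall into three types.

**(a) $C\notin W$.** Once the slopes are fixed and $K$ is large, (16) has the sign of $\langle\psi,C\rangle$ for all $\theta\in\Theta$ and all values of the $U_t$.

**(b) $C=0$.** The probability that (16) is nonnegative does not depend on $\theta$, the slopes or $K$.

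**(c) $C\in W\setminus\{0\}$.** For some $n$ and some $\lambda\ne0$, we have $C_{(n,i)}=\lambda c_i\ne0$ for all $i\in I$. All $k$ labels $(n,i)$ must then occur in the word. Hence $l_i=(n,\phi(i))$ for a permutation $\phi$ of $I$, with $c_i=\lambda c_{\phi(i)}$. Summing over $i$ gives $\lambda=1$, because $\bar c\ne0$. Conversely, every permutation preserving $c$ gives a word of this type. For these words,

$$S_t(\theta)=\langle\omega_n,\theta\rangle+\tau_n+\sum_{i\in I}c_iU_{t-i}.$$

Since $c_{i^*}\ne c_0$, we have $\phi(0)\ne i^*$. The current slope $a_{l_0}$ is therefore $-o_n$ if $\phi(0)=0$, and zero otherwise. This is the step that uses unequal weights.

Let $\gamma_0>0$ be $\mu^k$ times the number of permutations that preserve $c$ and fix $0$. Combining the three types, for large $K$,

$$g(\theta)=\gamma_0\sum_no_n\,\sigma(\langle\omega_n,\theta\rangle+\tau_n)-\sum_{l\in\mathcal L}P_la_l.$$

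The weights $P_l\ge0$ come from types (a) and (b). They do not depend on $\theta$, the slopes or $K$. Also $P_\star>0$, because $\psi_\star>0$.

First choose $a_\star=-P_\star^{-1}\sum_{l\ne\star}P_la_l$, and then choose $K$ large enough for (a). By (15),

$$\sup_\Theta\|g-\gamma_0v\|\le\gamma_0\varepsilon/2.\tag{17}$$

### C.2 Constructing the Stream

Let $A=\max_l\|a_l\|$. Choose $\alpha>0$ so that, with $\alpha'=2\|c\|_1\alpha$,

$$\alpha+8A\alpha'\le\gamma_0\varepsilon/2.\tag{18}$$

For small $\nu>0$, set $F_0(\theta)=\frac{\nu\alpha}2\|\theta-\theta_0\|^2$ and

$$F_t(\theta)=b+\nu\Big[\ell_t(\theta)+\alpha\big(\tfrac12\|\theta\|^2+U_t\big)\Big]\qquad(t\ge1).$$

Write $\chi=\nu\alpha'$. Fix $\nu$ small enough that $F_t>0$ for $t\ge1$, that $2\chi<z$, and that

$$\Big|\hat{\mathcal G}_t-z-\nu\sum_{i\in I}c_i\ell_{t-i}(\theta_{t-i-1})\Big|\le\chi\qquad(t>w).\tag{19}$$

The last requirement can be met because $m_t=0$, the terms containing $\alpha$ contribute at most $\frac32\nu\alpha\|c\|_1$, and the linearization error is $o(\nu)$.

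This stream satisfies Assumptions 1–2. Adding one constant to all losses, including $F_0$, does not change the run. For a large added constant, each $F_t$ is a Gaussian mean-estimation loss with $L=\nu\alpha$. Its mean is $-a_{Z_t}/\alpha$, or $\theta_0$ when $t=0$. As the constant grows, the variances diverge and their ratios tend uniformly to $1$. All pairwise KL divergences are then eventually at most $\delta$.

### C.3 Concentration of the Threshold

Put $q_t=(Q_t+\frac12-p)/V$, so that $\pi_t=\mathbf 1\{\hat{\mathcal G}_t\ge q_t\}$. Call round $t$ *quiet* if $t>w$ and $Z_{t-i}=\circ$ for all $i\in I$. Call it *busy* otherwise. By (19), quiet rounds satisfy $|\hat{\mathcal G}_t-z|\le\chi$. Each round $t>w$ is busy with probability at most $p/2$.

Let $V$ be large and $t\ge t_0:=3Vz+1$. Suppose the event $E_t=\{|q_t-z|>2\chi\}$ occurs. We claim that some interval ending at $t-1$ has length at least $V\chi-1$ and a fraction at least $p$ of busy rounds.

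- Suppose $q_t>z+2\chi$. After the last time with $q\le z+\chi$, only busy rounds update. The queue rises by at least $V\chi-1$ without truncation, so the busy fraction exceeds $p$.
- Suppose $q_t<z-2\chi$ and $q$ exceeded $z-\chi$ earlier. After the last such time, all quiet rounds update. The queue falls by at least $V\chi-1$, so the busy fraction exceeds $1-p$.
- Suppose $q$ never exceeded $z-\chi$. Then all quiet rounds before $t$ updated. There were at most $p(t-1)+Vz\le\frac23(t-1)$ updates, so the busy fraction is at least $1/3\ge p$.

After round $w$, the busy indicators are independent within each residue class modulo $w+1$. Hoeffding's inequality on each class, with a union bound over interval lengths, gives

$$\sup_{t\ge t_0}\Pr(E_t)\longrightarrow0\qquad\text{as }V\to\infty,\tag{20}$$

uniformly in $\eta$.

### C.4 Passing to the Limit

For $t\ge t_0$, let $\bar\theta_t=\theta_{t-w-1}$, and define

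$$\xi_t=-a_{Z_t}\mathbf 1\{S_t(\bar\theta_t)\ge0\},\qquad J_t=\mathbf 1\{Z_t\ne\circ,\ |S_t(\bar\theta_t)|\le4\alpha'\}.$$

For small $\eta$, the sum in (19) is within $\alpha'$ of $S_t(\bar\theta_t)$. Outside $E_t$, the quantity $(\hat{\mathcal G}_t-q_t)/\nu$ is therefore within $4\alpha'$ of $S_t(\bar\theta_t)$. Since $\nabla F_t(\theta)=\nu(a_{Z_t}+\alpha\theta)$,

$$\big\|-\pi_t\nabla F_t(\theta_{t-1})-\nu\xi_t\big\|\le\nu\big(\alpha+AJ_t+A\mathbf 1_{E_t}\big).\tag{21}$$

Given the history through round $t-w-1$, the mean of $\xi_t$ is $g(\bar\theta_t)$. The conditional mean of $J_t$ is at most $8\alpha'$, because $U_t$ enters $S_t$ with coefficient $1$ whenever $Z_t\ne\circ$.

Set $\gamma=\nu\gamma_0$ and fix a horizon $\bar s$, which corresponds to $O(1/\eta)$ rounds. After subtracting their conditional means, $\xi_t$ and $J_t$ each split into $w+1$ bounded martingale difference sequences. By Doob's inequality, their maximal partial sums, multiplied by $\eta$, have expectation $O(\sqrt\eta)$.

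The remaining errors also vanish. Rounds before $t_0$ move the model by $O(\eta V)$. Rounds in which $E_t$ occurs contribute $o(1)$ in expectation, by (20). Replacing $v(\bar\theta_t)$ with $v$ along the interpolated path contributes $o(1)$, by uniform continuity.

Combining these facts with (17), (18) and (21), there is a random variable $\Xi\to0$ in probability such that

$$\Big\|X(s_2)-X(s_1)-\int_{s_1}^{s_2}v(X(s))\,ds\Big\|\le\varepsilon(s_2-s_1)+\Xi\tag{22}$$

simultaneously for all intervals in $[0,\bar s]$ on which the projection is inactive.

The paths are uniformly Lipschitz and take values in $\Theta$, so their laws are tight. Realize a weakly convergent subsequence as an almost surely convergent one. On any compact interval where the limit is interior, the projection is eventually inactive. The limit therefore satisfies (22) there with $\Xi=0$. Dividing by $s_2-s_1$ and letting $s_2\to s_1$ at points of differentiability gives (7). ∎
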